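# A tight integrality gap for fixed-charge network design with multiple copies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed-charge network design when any number of copies of each edge may be bought. For proper requirement functions, Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson gave an $O(\log f_{\max})$-approximation algorithm, where $f_{\max}$ is the largest requirement. We show that this is the best guarantee obtainable against the cut relaxation, by constructing instances with integrality gap $\Omega(\log f_{\max})$. The instances have a single source, unit costs, two distinct capacities, and size polynomial in $f_{\max}$. The gap survives every inequality that is valid for the terminals of one requirement value. It also survives $f_{\max}$ rounds of the Sherali–Adams hierarchy applied to the knapsack-cover relaxation. The obstacle lies in the relaxations: for single-source requirements, we give a polynomial-time algorithm with performance guarantee $O(\log f_{\max}/\log\log f_{\max})$.

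## 1 Introduction

Capacity in a network is usually sold in indivisible units whose size varies from link to link. In the *fixed-charge network design problem with multiple copies*, we are given an undirected graph $G=(V,E)$ on $n$ nodes. One copy of edge $e$ costs $c(e)$ and supplies capacity $u(e)$. The task is to buy copies of minimum total cost so that every cut $\delta(S)$ receives capacity at least $f(S)$. In the *single-source* case, each of $k$ terminals $t$ must be able to send $r(t)$ units of flow to a source $s$. These flows may be split, and they need not be routed simultaneously.

Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson [7] gave an $O(\log f_{\max})$-approximation algorithm for this problem when $f$ is proper, where $f_{\max}=\max_S f(S)$. They also proved a logarithmic guarantee for unit capacities, which Jain [10] later improved to 2 by rounding the cut relaxation. It is natural to ask whether better rounding can remove the logarithm for general capacities as well. Chakrabarty, Chekuri, Khanna, & Korula [3] asked whether a constant guarantee is possible. They obtained the guarantee $O(\log k)$ for $k$ terminal pairs, and derived $\Omega(\log\log n)$ hardness, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$, from the work of Chuzhoy, Gupta, Naor, & Sinha [5] on priority Steiner trees. To our knowledge, the dependence on $f_{\max}$ has been neither improved nor matched by an integrality gap.

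The closest lower bound is due to Gholami & Hajiaghayi [6]. Building on [5] and on an example of Gupta [9], they prove $\Omega(\log k)$ integrality gaps for the priority Steiner tree and cost-distance problems. Priorities can be simulated by capacities, but the known simulation makes the capacities superpolynomial [3], and so it does not give a gap of order $\log f_{\max}$.

| Quantity | Earlier work | This paper |
|---|---|---|
| Gap of the cut relaxation, proper $f$ | $O(\log f_{\max})$ by the method of [7] | $\Omega(\log f_{\max})$, even for a single source |
| Performance guarantee, single source | $O(\log f_{\max})$ [7], $O(\log k)$ [3] | $O(\log f_{\max}/\log\log f_{\max})$ |

Figure 1: Bounds for fixed-charge network design with multiple copies

Our main result is that the worst-case integrality gap for proper functions is $\Theta(\log f_{\max})$. The lower bound uses a single source, unit costs, and the two capacities $1$ and $f_{\max}$. On the same instances the gap is $\Omega(\log n)$ and $\Omega(\log k)$. It persists for two much stronger relaxations, defined in Section 2.

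Like the example of [6], ours arranges the terminals in nested groups and charges their costs by a geometric series. The new difficulty is that consecutive requirement values may differ only by a constant factor. Edges of small capacity then cannot be negligible for one level and prohibitive for the next, so our fractional solution shares both kinds of edges among all the levels. We arrange this with a gadget that has many ports. Spending $C$ on the gadget integrally buys only $O(C^2)$ units of flow out of any port, in suitable units of cost. Yet one fractional solution of constant cost dominates, for every level $h$ at once, a $16^{-h}$ fraction of a random purchase that carries $16^{2h}$ units.

An integrality gap is not a hardness result, and here the two really differ. For single-source requirements we give an $O(\log f_{\max}/\log\log f_{\max})$-approximation algorithm. On the instances of our lower bound, none of the relaxations above can certify this guarantee. We do not know whether the algorithm extends to all proper functions. Figure 1 collects these bounds.

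Section 2 defines the relaxations and states the results that we use. Section 3 recalls the upper bound and constructs the example. Section 4 gives the single-source algorithm.

## 2 Preliminaries and Definitions

Costs are nonnegative rationals and capacities are positive integers. A function $f:2^V\to\mathbf N$ is *proper* if $f(V)=0$, $f(S)=f(V-S)$ for all $S$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A$ and $B$. A solution is a vector $x\in\mathbf N^E$ with $\sum_{e\in\delta(S)}u(e)x(e)\ge f(S)$ for all $S$. We assume that one exists, and write $\mathrm{OPT}$ for the minimum cost.

A single-source instance has $f(S)=f(V-S)=\max_{t\in S}r(t)$ for $S\subseteq V-\{s\}$, where an empty maximum is 0. This function is proper. The cost of installing capacity $q$ on edge $e$ is denoted by
$$c_q(e)=c(e)\lceil q/u(e)\rceil .$$

The *cut relaxation* truncates each capacity at the requirement of the cut:

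$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{e\in E}c(e)x(e) & \\
\text{subject to:} & & \\
(LP)\qquad & \displaystyle\sum_{e\in\delta(S)}\min\{u(e),f(S)\}\,x(e)\ge f(S), & S\subseteq V,\\
& x(e)\ge 0, & e\in E.
\end{array}
$$

The *integrality gap* of a relaxation is the ratio of $\mathrm{OPT}$ to its optimal value. We consider two strengthenings of $(LP)$ for single-source instances.

For each requirement value $q$, let $\mathcal P_q$ be the convex hull of the vectors in $\mathbf N^E$ that satisfy all terminals with $r(t)=q$. The *level relaxation* minimizes the cost over $\bigcap_q\mathcal P_q$. It thus contains an exact description of each level. Every constraint of $(LP)$ is valid for some $\mathcal P_q$, and each $\mathcal P_q$ is closed under increasing coordinates.

For the second strengthening, replace each edge by $f_{\max}$ parallel edges with variables in $[0,1]$. The *knapsack-cover relaxation* of Carr, Fleischer, Leung, & Phillips [2] requires
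$$\sum_{e\in\delta(S)-A}\min\{u(e),\,f(S)-u(A)\}\,x(e)\ \ge\ f(S)-u(A) \tag{1}$$
for every $S$ and every $A\subseteq\delta(S)$ with $u(A)<f(S)$. To apply $d$ *rounds of the Sherali–Adams hierarchy* [11], multiply each constraint by $\prod_{e\in I}x(e)\prod_{e\in J}(1-x(e))$, for all disjoint $I,J$ with $|I|+|J|\le d$. Then replace $x(e)^2$ by $x(e)$, and each monomial by a variable.

We use two known rounding results.

**Lemma 2.1** [8] Let $h$ be a proper function with values in $\{0,1\}$. In polynomial time one can find an edge set that meets every cut $\delta(S)$ with $h(S)=1$, and that costs at most twice as much as any $x\ge0$ with $x(\delta(S))\ge h(S)$ for all $S$.

**Lemma 2.2** [10] Given a multigraph with costs and integer requirements between pairs of nodes, one can find in polynomial time a subgraph with the required numbers of edge-disjoint paths. It costs at most twice as much as any $x\in[0,1]^E$ for which each $x(\delta(S))$ is at least the largest requirement separated by $S$.

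## 3 The Integrality Gap

### 3.1 The previous algorithm

The algorithm of [7] buys one forest for each power of two. We give a version of the argument that compares explicitly with $(LP)$.

**Lemma 3.1** For proper $f$, the integrality gap of $(LP)$ is at most $6(\lfloor\log_2f_{\max}\rfloor+1)$.

*Proof:* Let $x$ be feasible for $(LP)$, and let $q\le f_{\max}$ be a power of two. The indicator function of $\{S:f(S)\ge q\}$ is proper. The vector $x'(e)=\min\{1,u(e)/q\}\,x(e)$ has $x'(\delta(S))\ge1$ on these sets, and $c_{2q}(e)x'(e)\le3c(e)x(e)$.

Apply Lemma 2.1 with costs $c_{2q}$, and install capacity $2q$ on the edges found. This satisfies every $S$ with $q\le f(S)<2q$, and costs at most six times as much as $x$. Now sum over $q$. ∎

The rest of this section proves the matching bound.

**Theorem 3.2** For every integer $L\ge1$ there is a single-source instance with $f_{\max}=2^{8L}$, unit costs, capacities in $\{1,f_{\max}\}$, and $n\le2^{17}f_{\max}^4$, on which each of the following has integrality gap at least $2^{-17}\log_2f_{\max}$:

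- the cut relaxation $(LP)$;
- the level relaxation;
- the knapsack-cover relaxation after $f_{\max}$ rounds of the Sherali–Adams hierarchy.

The proof has three parts. First we build a gadget with horizontal and vertical edges, in which no path between two ports is short in both directions. Next we show that the gadget supports a well-spread random path for each of $L$ different trade-offs between the directions. Finally we place copies of the gadget at the leaves of a tree. We have not tried to optimize constants.

### 3.2 The gadget

Set $K=3L+1$, $Q=4^K$ and $N=4^{5L+4}$. Write $[a]_j=\lfloor a/4^j\rfloor\bmod4$ for the $j$th base-4 digit of $a$. For $1\le h\le L$ and $|i|\le L+1$, define
$$\alpha(h,i)=K+2h-|i|,\qquad\beta(h,i)=K-2h-|i|.$$
These numbers lie between $0$ and $5L+1$, and each changes by exactly 1 when $i$ changes by 1. Let
$$\Lambda=\Big\{\nu\in\mathbf Z^L:\ |\nu_j|\le L+1\text{ for all }j,\ \ \sum_j|\nu_j|\le4L+1\Big\}.$$

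The gadget consists of one $N\times N$ grid, called a *sheet*, for each $\nu\in\Lambda$. Its nodes are the triples $(a,b,\nu)$ with $0\le a,b<N$. It has three kinds of edges, all of cost 1.

- A *horizontal* edge, of capacity $2^{8L}$, joins $(a,b,\nu)$ to $(a+1,b,\nu)$.
- A *vertical* edge, of capacity 1, joins $(a,b,\nu)$ to $(a,b+1,\nu)$.
- Suppose that $\nu,\nu'\in\Lambda$ differ only in coordinate $h$, with $\nu_h=i$ and $\nu'_h=i+1$. A *switch* edge, of capacity $2^{8L}$, joins $(a,b,\nu)$ to $(a,b,\nu')$ if
$$[a]_{\alpha(h,i)}=[b]_{\beta(h,i)}=2\quad\text{and}\quad[a]_{\alpha(h,i+1)}=[b]_{\beta(h,i+1)}=0. \tag{2}$$

For $1\le h\le L$ and $\sigma\in\{-1,+1\}$, the *port* $(h,\sigma)$ is the set of nodes with
$$\nu_h=\sigma(L+1)\quad\text{and}\quad|\nu_j|\le|h-j|\ \text{ for all }j\ne h.$$
The ports are disjoint, since $|h-j|\le L-1$.

Changing $\nu_h$ forces both horizontal and vertical travel. The horizontal travel grows with $h$, and the vertical travel shrinks with $h$. A path between ports of different levels must change two coordinates, and it pays the larger price in each direction.

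**Lemma 3.3** If a path between two different ports has $H$ horizontal and $U$ vertical edges, then $HU\ge Q^2/16$.

*Proof:* Suppose that $\nu_h$ takes both values $i-1$ and $i+1$ along the path. Then the path contains a switch edge between the values $i-1$ and $i$, and another between $i$ and $i+1$. By (2), the digit $[a]_{\alpha(h,i)}$ is 0 at the first of these and 2 at the second. The two values of $a$ therefore differ by at least $4^{\alpha(h,i)}$. Only horizontal edges change $a$, and the same reasoning applies to $b$. Hence
$$H\ge4^{\alpha(h,i)}\quad\text{and}\quad U\ge4^{\beta(h,i)}. \tag{3}$$

If the path joins $(h,-1)$ to $(h,+1)$, then (3) with $i=0$ gives $HU\ge Q^2$.

Otherwise it joins ports of levels $h>j$. Put $d=h-j$. Each of $|\nu_h|$ and $|\nu_j|$ equals $L+1\ge d+2$ at one end of the path, and is at most $d$ at the other end. So (3) applies to each of these two coordinates, with some $i$ satisfying $|i|=d+1$. Using coordinate $h$ to bound $H$ and coordinate $j$ to bound $U$, we get
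$$HU\ge4^{K+2h-d-1}\cdot4^{K-2j-d-1}=Q^2/16.\qquad∎$$

Define a probability distribution on $\mathbf Z$ by $\mu(i)=\frac35\,4^{-|i|}$, and put $\mu(\nu)=\prod_j\mu(\nu_j)$. Then $\sum_{\nu\in\Lambda}\mu(\nu)\le1$. The next lemma bounds the loads of all $L$ levels by multiples of this one measure.

**Lemma 3.4** For each $h$ there is a random path $P_h$ from port $(h,-1)$ to port $(h,+1)$ that has $2L+2$ switch edges, has no interior node in a port, and satisfies:

- (a) $\Pr[e\in P_h]\le900\cdot16^{h}\,Q\,\mu(\nu)/N^2$ for each horizontal edge $e$ of sheet $\nu$;
- (b) $\Pr[e\in P_h]\le900\cdot16^{-h}\,Q\,\mu(\nu)/N^2$ for each vertical edge $e$ of sheet $\nu$;
- (c) $\Pr[e\in P_h]\le2^{-8L}/4$ for every edge $e$.

*Proof:* The coordinates $\nu_j$ with $j\ne h$ stay fixed along the path. Draw them independently from $\mu$, conditioned on the event
$$|\nu_j|\le|h-j|\ \text{ for all }j\ne h,\qquad\sum_{j\ne h}|\nu_j|\le3L.$$
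Under $\mu$ we have $\Pr[|i|>d]=\frac25\,4^{-d}$ and $\mathbf E|i|=\frac8{15}$. The first condition therefore fails with probability at most $2\sum_{d\ge1}\frac25\,4^{-d}=\frac4{15}$. By Markov's inequality, the second fails with probability at most $\frac8{45}$. So the event has probability at least $\frac12$. Every value of $\nu_h$ in $[-L-1,L+1]$ completes the chosen coordinates to an element of $\Lambda$.

Independently, draw $X$ and $Y$ uniformly from $\{0,\dots,N-1\}$. For $-L-1\le i\le L$, obtain $(X_i,Y_i)$ from $(X,Y)$ by overwriting the four digits named in (2) with the values prescribed there.

The path starts with $\nu_h=-L-1$ at position $(X_{-L-1},Y_{-L-1})$. It passes from $\nu_h=i$ to $\nu_h=i+1$ by the switch edge at $(X_i,Y_i)$. In the sheet with $\nu_h=i$, where $|i|\le L$, it moves horizontally from $(X_{i-1},Y_{i-1})$ to $(X_i,Y_{i-1})$, and then vertically to $(X_i,Y_i)$. At interior nodes all coordinates of $\nu$ have absolute value at most $L$, so these nodes lie in no port.

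Consider the horizontal edge from $(a,b,\nu)$ to $(a+1,b,\nu)$, and put $i=\nu_h$. The path uses it only if $|i|\le L$ and three independent events occur.

- The fixed coordinates agree with $\nu$. This has probability at most $2\mu(\nu)/\mu(i)=\frac{10}3\,4^{|i|}\mu(\nu)$.
- $Y_{i-1}=b$. This determines all but two digits of $Y$, so it has probability at most $16/N$.
- $a$ lies between $X_{i-1}$ and $X_i$. These two numbers agree with $X$ in all digits of index at least $\alpha(h,i)+2$, and hence so must $a$. This has probability at most $4^{\alpha(h,i)+2}/N$.

The product of the three bounds is $\frac{2560}3\,16^h\,Q\,\mu(\nu)/N^2$, which proves (a). Exchanging the two directions, and replacing $\alpha$ by $\beta$, proves (b).

The bounds in (a) and (b) are at most $4^5\cdot16^LQ/N^2=4^{-5L-2}$. A given switch edge is used with probability at most $256/N^2$. This proves (c). ∎

### 3.3 The tight example

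Take a complete 16-ary tree of height $L$, and place a copy of the gadget at each of its $16^L$ leaves. The tree serves only as an index set. Each tree node $t$ of height $h\ge1$ has $16^h$ gadgets below it. Merge the ports $(h,-1)$ of all these gadgets into a single terminal, also called $t$, and set
$$r(t)=16^{2h}.$$
Merge the ports $(h,+1)$ of all gadgets, for all $h$, into the source $s$. Discard loops.

We have $f_{\max}=2^{8L}$. Since $|\Lambda|\le2^L\binom{5L+1}{L}\le2^{6L+1}$, the number of nodes is at most $16^LN^2|\Lambda|\le2^{30L+17}\le2^{17}f_{\max}^4$.

**Lemma 3.5** $\mathrm{OPT}\ge\frac{15}{64}\,L\,Q\,16^L$.

*Proof:* Fix an integral solution. Let it buy $H_g$ copies of horizontal edges and $U_g$ copies of vertical edges in gadget $g$, and put $\gamma_g=2(H_g+U_g)/Q$.

Let $t$ be a terminal of height $h$. Write a flow of value $r(t)$ from $t$ to $s$ as a sum of flows on simple paths, and cut each path at the first merged node after $t$. Each resulting path lies in one gadget $g$ below $t$, and joins two different ports of $g$. Let $\varphi_g$ be the total flow on the paths in $g$.

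Each such path has at most $H_g$ horizontal edges. By Lemma 3.3, it has at least $Q^2/(16H_g)$ vertical edges. The vertical edges of $g$ have total capacity $U_g$, and so
$$\varphi_g\le16H_gU_g/Q^2\le\gamma_g^2.$$
Thus $\sum_{g\text{ below }t}\gamma_g^2\ge16^{2h}$. It follows that
$$\sum_{g\text{ below }t}\min\{\gamma_g^2/16^h,\ 16^h\}\ \ge\ 16^h. \tag{4}$$
Indeed, either one term equals $16^h$, or every minimum is attained by its first argument.

Sum (4) over all terminals. There are $16^{L-h}$ terminals of height $h$, so the right-hand sides add up to $L\,16^L$. On the left, each gadget appears once for each $h$. Its terms with $16^h\le\gamma_g$ form a geometric series of sum at most $\frac{16}{15}\gamma_g$, and the same is true of its terms with $16^h>\gamma_g$. Hence $\sum_g\gamma_g\ge\frac{15}{32}L\,16^L$. The cost of the solution is at least $\frac Q2\sum_g\gamma_g$. ∎

For a terminal $t$ of height $h$, let $P_t$ be the path $P_h$ placed in a uniformly random gadget below $t$. This is a path from $t$ to $s$. Define
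$$\bar x(e)=\max_t\ \lceil r(t)/u(e)\rceil\,\Pr[e\in P_t].$$

**Lemma 3.6** The vector $\bar x$ is feasible for the level relaxation, and its cost is at most $1801\,Q\,16^L$.

*Proof:* Fix $h$. For each terminal $t$ of height $h$, buy $\lceil r(t)/u(e)\rceil$ copies of each edge of $P_t$. This random integer vector satisfies all terminals with requirement $q=16^{2h}$, so its expectation lies in $\mathcal P_q$. These terminals use disjoint sets of gadgets, so the expectation is at most $\bar x$. Hence $\bar x\in\mathcal P_q$.

Each gadget lies below exactly one terminal $t$ of each height $h$, and for its edges $\Pr[e\in P_t]=16^{-h}\Pr[e\in P_h]$. The factor $\lceil r(t)/u(e)\rceil$ is 1 on horizontal edges and $16^{2h}$ on vertical edges. The dependence on $h$ in Lemma 3.4(a) and (b) therefore cancels, and
$$\bar x(e)\le900\,Q\,\mu(\nu)/N^2$$
for every horizontal or vertical edge of sheet $\nu$. A sheet has fewer than $2N^2$ such edges, so they cost at most $1800Q$ per gadget. The switch edges cost at most $\sum_h16^{-h}(2L+2)\le Q$ per gadget. ∎

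For the Sherali–Adams hierarchy we use the standard device of a product distribution.

**Lemma 3.7** After $f_{\max}$ rounds of the Sherali–Adams hierarchy, the knapsack-cover relaxation has value at most twice the cost of $\bar x$.

*Proof:* Lemma 3.4(c) gives $\bar x(e)\le\frac14$. For each edge $e$ independently, select its first parallel copy with probability $2\bar x(e)$, and select none of the others. Give each monomial its expected value.

With these values, the constraint indexed by $I$ and $J$ is the original constraint at a vector $x'$, multiplied by the probability that all of $I$ and none of $J$ is selected. Here $x'$ equals 1 on $I$, equals 0 on $J$, and equals the selection probability elsewhere. It suffices to show that $x'$ satisfies (1).

Fix $S$ and $A$, where we may assume that $s\notin S$. Choose $t\in S$ with $r(t)=f(S)$, and put $\rho=f(S)-u(A)$. Call an original edge *clean* if it has no copy in $A\cup J$. At most $2f_{\max}$ edges are not clean. By Lemma 3.4(c), all edges of $P_t$ are clean with probability at least $\frac12$. Since $P_t$ always crosses $\delta(S)$,
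$$\sum_{e\in\delta(S),\ e\text{ clean}}\Pr[e\in P_t]\ge\tfrac12 .$$
The first copy of a clean edge $e\in\delta(S)$ contributes at least
$$2\min\{u(e),\rho\}\,\lceil r(t)/u(e)\rceil\Pr[e\in P_t]\ \ge\ 2\rho\Pr[e\in P_t]$$
to the left side of (1). The left side is therefore at least $\rho$. ∎

*Proof of Theorem 3.2:* By Lemmas 3.6 and 3.7, all three relaxations have value at most $3602\,Q\,16^L$. By Lemma 3.5, each gap is at least $15L/(64\cdot3602)\ge2^{-14}L=2^{-17}\log_2f_{\max}$. ∎

## 4 Single-Source Network Design

We now show that, for a single source, an algorithm can do better than the integrality gap.

**Theorem 4.1** There is a deterministic polynomial-time $O(\log f_{\max}/\log\log f_{\max})$-approximation algorithm for single-source fixed-charge network design with multiple copies, where $f_{\max}\ge4$.

### 4.1 The algorithm

Let $B=\lceil(\log_2f_{\max})^{1/3}\rceil$ and $p=\lfloor\log_Bf_{\max}\rfloor+1$. As in [3, 4], order the terminals by nonincreasing requirement, breaking ties arbitrarily.

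The algorithm has phases $i=0,\dots,p-1$. In phase $i$ we put $R=B^i$ and serve the set $T_i$ of terminals with $R\le r(t)<BR$. A terminal may be joined to $s$ by a tree of capacity $BR$, or it may be joined to $s$ and earlier terminals by several paths of capacity $R$. The following linear program chooses between these options:

$$
\begin{array}{lll}
\text{minimize} & \displaystyle\sum_{e}c_{BR}(e)x(e)+\sum_ec_R(e)z(e) & \\
\text{subject to:} & & \\
& x(\delta(S))\ge y(t), & t\in T_i,\ t\in S\subseteq V-\{s\},\\
(LP_i)\quad & z(\delta(S))\ge(1-y(t))\lceil r(t)/R\rceil, & t\in T_i,\ S\subseteq V-\{s\}\text{ has earliest terminal }t,\\
& x,z\ge0,\quad0\le y\le1. &
\end{array}
$$

Its constraints can be separated by minimum cut computations, so it can be solved in polynomial time. Let $Z_i$ be its optimal value. We round $y$ by a threshold, in the manner of [1].

**Lemma 4.2** In polynomial time one can buy edges of cost at most $4Z_i$ that satisfy every set $S\subseteq V-\{s\}$ whose earliest terminal lies in $T_i$.

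*Proof:* Let $(x,z,y)$ be optimal, and let $A=\{t\in T_i:y(t)\ge\frac12\}$. The vector $2x$ covers every cut that separates two nodes of $A\cup\{s\}$. Use Lemma 2.1 with costs $c_{BR}$ to connect these nodes, and install capacity $BR$ on the edges found. This costs at most $4\sum_ec_{BR}(e)x(e)$.

Next, merge $s$, $A$, and all terminals with $r(t)\ge BR$ into one node $s'$. Replace each edge by $B$ parallel edges of cost $c_R(e)$. Ask for $\lceil r(t)/R\rceil\le B$ edge-disjoint paths from each $t\in T_i-A$ to $s'$.

If a set avoids $s'$ and meets $T_i-A$, then its earliest terminal lies in $T_i-A$ and has the largest requirement in the set. Hence the value $\min\{1,2z(e)/B\}$ on each parallel edge is fractionally feasible. Apply Lemma 2.2, and install capacity $R$ for each parallel edge chosen. This costs at most $4\sum_ec_R(e)z(e)$.

A set $S$ as in the statement contains no terminal with $r(t)\ge BR$. If it meets $A$, the first purchase satisfies it. Otherwise the second does. ∎

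The purchases of all phases together form a feasible solution. It remains to bound $\sum_iZ_i$.

### 4.2 The performance guarantee

Let $x^*$ be an optimal integral solution, and put $c^*(e)=c(e)x^*(e)$. Choose a coordinatewise minimal integer vector $w$ such that $0\le w(e)\le u(e)x^*(e)$ for all $e$ and $w(\delta(S))\ge f(S)$ for all $S$. For the analysis, delete the edges with $w(e)=0$.

Give each remaining edge the *length* $\ell(e)=c^*(e)/w(e)$, and let $d$ denote distance under $\ell$. Then $\sum_ew(e)\ell(e)\le\mathrm{OPT}$. Since $x^*$ is integral, we can obtain capacity $q$ on $e$ by repeating its purchase $\lceil q/w(e)\rceil$ times. Thus
$$c_q(e)\le c^*(e)\lceil q/w(e)\rceil\le c^*(e)+q\,\ell(e). \tag{5}$$
This is the step that fails for a fractional solution such as $\bar x$.

Put $\tau=\lceil\sqrt p\,\rceil$, and divide the phases into at most $\tau$ *blocks* of at most $\tau$ consecutive phases each. Fix a block, consisting of the phases $i_0\le i<i_1$. Call an edge *heavy* if $w(e)\ge B^{i_1}$, *medium* if $B^{i_0}\le w(e)<B^{i_1}$, and *light* otherwise. Let $M$ be the sum of $c^*(e)$ over the medium edges. For $q\ge B^{i_0}$, inequality (5) gives
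$$c_q(e)\le2q\,\ell(e)\ \text{ for light }e,\qquad c_q(e)\le2q\,\ell(e)+c^*(e)\ \text{ for medium }e. \tag{6}$$

The *core* $C$ consists of $s$ and the endpoints of the heavy edges. Write $D(v)=d(v,C)$. A terminal $t$ is *isolated* if no earlier terminal is at distance less than $D(t)/4$ from it.

We need three facts: the core is cheap to connect, the isolated terminals are cheap to join to the core, and the other terminals can reach earlier ones without heavy edges.

**Lemma 4.3** The vector $x_0(e)=\min\{1,w(e)/B^{i_1}\}$ has $x_0(\delta(S))\ge1$ for every $S\subseteq V-\{s\}$ that meets $C$. Moreover, $\sum_ec_q(e)x_0(e)\le2\,\mathrm{OPT}$ for $q\le B^{i_1}$.

*Proof:* Let $e$ be heavy. By the minimality of $w$, the edge $e$ lies in a cut of capacity exactly $r(t)$ that separates some terminal $t$ from $s$. A path flow of value $r(t)$ from $t$ to $s$ must saturate this cut. So paths of total value $w(e)$ visit both endpoints of $e$ and continue to $s$. Every cut separating an endpoint of $e$ from $s$ therefore has capacity at least $w(e)\ge B^{i_1}$. This proves the first claim.

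The first inequality in (5) gives $c_q(e)x_0(e)\le2c^*(e)$, which proves the second. ∎

The next proof is the disjoint-balls argument familiar from facility location [12].

**Lemma 4.4** The sum of $r(t)D(t)$ over all isolated terminals is at most $9\,\mathrm{OPT}$.

*Proof:* Let $t'$ and $t$ be isolated, with $t'$ earlier. Then $D(t)\le4d(t,t')$, and so $D(t')\le5d(t,t')$. If we regard each edge as a segment of length $\ell(e)$, the open balls of radius $D(t)/9$ about the isolated terminals are therefore disjoint.

Let $\ell_t(e)$ be the length of the part of $e$ inside the ball about $t$. Every path from $t$ to $s$ has length at least $D(t)/9$ inside this ball, and $w$ supports $r(t)$ units of flow on such paths. Hence $\sum_ew(e)\ell_t(e)\ge r(t)D(t)/9$. Sum over $t$ and use $\sum_t\ell_t(e)\le\ell(e)$. ∎

**Lemma 4.5** There is a vector $g\ge0$, zero on the heavy edges, with $\sum_eg(e)\ell(e)\le11\,\mathrm{OPT}$, such that $g(\delta(S))\ge r(t)$ whenever the earliest terminal $t$ of $S$ is not isolated.

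*Proof:* Start with $g=w$ on the edges that are not heavy. Consider each node $v$ that has a terminal at distance less than $D(v)$. Let $\Pi_v$ be a shortest path from $v$ to the earliest such terminal. This path avoids the core, so it has no heavy edge. For each edge $e$ incident to $v$, add $5w(e)\ell(e)/D(v)$ to $g$ on every edge of $\Pi_v$. Each endpoint of $e$ adds at most $5w(e)\ell(e)$ to $\sum g\ell$ in this way, so the total is at most $11\,\mathrm{OPT}$.

Now let $S$ and $t$ be as in the statement. Then $D(t)>0$, and some earlier terminal $t'$ has $d(t,t')<D(t)/4$. Let $W=\{v:d(t,v)\le D(t)/4\}$. For $v\in W$ we have
$$d(v,t')<\tfrac12D(t)\qquad\text{and}\qquad\tfrac34D(t)\le D(v)\le\tfrac54D(t).$$
So $W$ is disjoint from the core. Also, for $v\in W$ the path $\Pi_v$ exists and ends at a terminal earlier than $t$. That terminal is outside $S$. Thus $\Pi_v$ crosses $\delta(S)$ for every $v\in W\cap S$.

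Take a path flow of value $r(t)$ from $t$ to $s$ under the capacities $w$, and cut each path at its first node outside $W$. Each resulting path has length greater than $D(t)/4$. Each of its edges has an endpoint in $W$, and so is not heavy.

Let $\varphi$ be the flow on those resulting paths that cross $\delta(S)$. The initial values of $g$ contribute at least $\varphi$ to $g(\delta(S))$. Every edge of the remaining paths has an endpoint in $W\cap S$. The additions therefore contribute at least
$$\sum_{v\in W\cap S}\ \sum_{e\ni v}\frac{4w(e)\ell(e)}{D(t)}\ \ge\ \frac4{D(t)}\,(r(t)-\varphi)\,\frac{D(t)}4\ =\ r(t)-\varphi.\qquad∎$$

*Proof of Theorem 4.1:* We construct a solution to $(LP_i)$ for each phase $i$ of the block. Let $I_i$ be the set of isolated terminals in $T_i$. Set $y(t)=1$ on $I_i$ and $y(t)=0$ on $T_i-I_i$.

For each $t\in I_i$ take a shortest path to the core, stopped at its first core node. These paths have no heavy edges. Let $x$ be the sum of $x_0$ and the incidence vector of their union. If $t\in I_i$ and $t\in S\subseteq V-\{s\}$, then either the path of $t$ crosses $\delta(S)$, or $S$ meets the core. So $x$ satisfies its constraints. By Lemma 4.3, inequality (6), and $R\le r(t)$,
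$$\sum_ec_{BR}(e)x(e)\le2\,\mathrm{OPT}+M+2B\sum_{t\in I_i}r(t)D(t).$$

Let $z(e)=\min\{B,\,2g(e)/R\}$. For $t\in T_i$ we have $\lceil r(t)/R\rceil\le\min\{B,\,2r(t)/R\}$, so $z$ satisfies its constraints by Lemma 4.5. By (6),
$$\sum_ec_R(e)z(e)\le4\sum_eg(e)\ell(e)+BM\le44\,\mathrm{OPT}+BM.$$
Together these give
$$Z_i\le46\,\mathrm{OPT}+(B+1)M+2B\sum_{t\in I_i}r(t)D(t).$$

By Lemma 4.4, the last term sums to at most $18B\cdot\mathrm{OPT}$ over the phases of one block. Each edge is medium in at most one block, so the values of $M$ sum to at most $\mathrm{OPT}$ over the blocks. Hence
$$\sum_iZ_i\le\big(46p+(B+1)\tau+18B\tau\big)\,\mathrm{OPT}.$$
Here $p=O(\log f_{\max}/\log\log f_{\max})$ and $B\tau=O((\log f_{\max})^{5/6})$. The theorem now follows from Lemma 4.2. ∎

## References

[1] D. Bienstock, M. X. Goemans, D. Simchi-Levi, and D. P. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 59:413–420, 1993.

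[2] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of the 11th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 106–115, 2000.

[3] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. *Algorithmica*, 72:493–514, 2015.

[4] M. Charikar, J. Naor, and B. Schieber. Resource optimization in QoS multicast routing of real-time multimedia. *IEEE/ACM Transactions on Networking*, 12:340–348, 2004.

[5] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. *ACM Transactions on Algorithms*, 4(2), Article 23, 2008.

[6] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[7] M. X. Goemans, A. V. Goldberg, S. A. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *Proceedings of the 5th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 223–232, 1994.

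[8] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24:296–317, 1995.

[9] A. Gupta. Integrality gap and hardness of priority Steiner tree. Lecture 13 of *Advanced Approximation Algorithms* (15-854B), scribed by E. Danaher, Carnegie Mellon University, 2008.

[10] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21:39–60, 2001.

[11] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

[12] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *Proceedings of the 29th Annual ACM Symposium on Theory of Computing*, pages 265–274, 1997.
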